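# A Short Proof of the Sketched SVD Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilbert, Park, and Wakin proved that a Johnson–Lindenstrauss sketch $Y=\Phi X$ of a rank-$k$ matrix $X$ retains the singular values of $X$ to small relative error. They also bounded the error in each right singular vector in terms of relative gaps. We give a short, self-contained proof of their full theorem. The probabilistic step tests the sketch on one random vector, and needs no net, covering number, or union bound. The singular value bound then follows from a dimension count, and the singular vector bound is read off from the eigenvector equation. The error bounds are unchanged, and the term $k\log(42/\epsilon)$ in the number of measurements becomes $k\log 5$.

## 1. Introduction

Suppose that $n$ signals of length $N$ are stored as the columns of a matrix $X$ of rank $k$. In the singular value decomposition (SVD)
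$$X=U\Sigma V^T,$$
the factors $\Sigma$ and $V$ determine all inner products between the signals. When $N$ is large, one would like to learn these factors without collecting the signals in full.

Gilbert, Park, and Wakin [6] analyzed a direct way of doing so: compress every column with the same random $m\times N$ matrix $\Phi$, and compute the SVD of $Y=\Phi X$. They showed that, for an $m$ independent of $N$, every nonzero singular value is recovered within a factor $\sqrt{1\pm\epsilon}$. A right singular vector is recovered accurately when its singular value is relatively well separated from the others. Their proof imports three results: a subspace embedding lemma based on a covering argument, an eigenvalue comparison lemma, and a relative perturbation theorem for eigenvectors.

We prove the theorem without importing any of these. The main simplification is in the passage from one vector to a whole subspace. If $\Phi$ badly distorts some vector in the column space of $X$, then it noticeably distorts at least a $5^{-k}$ fraction of a ball in that space. On the other hand, the Johnson–Lindenstrauss (JL) property says that a random point of the ball is very rarely distorted. Comparing these two facts is the entire probabilistic argument. The proof as a whole uses only Fubini's theorem, the scaling of volume, and elementary linear algebra.

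Section 2 fixes notation, and Section 3 compares the argument with earlier ones. Section 4 states and proves the theorem. Section 5 records its consequence for streaming graphs.

## 2. Problem Setup

Let $X$ be a real $N\times n$ matrix of rank $k\ge1$, with truncated SVD $X=U\Sigma V^T$. Thus $U$ and $V=[v_1,\dots,v_k]$ each have $k$ orthonormal columns, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ with $\sigma_1\ge\dots\ge\sigma_k>0$. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. Logarithms are natural.

Let $\sigma_1'\ge\dots\ge\sigma_k'$ be the $k$ largest singular values of $Y=\Phi X$, and let $v_1',\dots,v_k'$ be corresponding orthonormal right singular vectors. As in [6], signs are chosen so that $\langle v_j,v_j'\rangle\ge0$. Our only assumption on $\Phi$ is the one made there.

**Definition 1.** A random $m\times N$ matrix $\Phi$ has the *distributional JL property*, with rate $f:(0,1)\to(0,\infty)$, if
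$$\Pr\Big[\,\big|\|\Phi x\|^2-\|x\|^2\big|>\epsilon\|x\|^2\Big]\le 2e^{-mf(\epsilon)}$$
for every fixed $x\in\mathbb R^N$ and every $\epsilon\in(0,1)$.

Given $\epsilon$, the separation between singular values is measured by
$$g_{ij}=\min_{c\in[-1,1]}\big|\sigma_i^2-\sigma_j^2(1+c\epsilon)\big|,\qquad 1\le i,j\le k.$$
A fraction with denominator $g_{ij}=0$ is read as $+\infty$. An empty maximum, which occurs only when $k=1$, is read as $0$.

Finally, define the symmetric $k\times k$ matrix
$$E=U^T\Phi^T\Phi U-I.$$
Since $Y=\Phi U\Sigma V^T$, we have
$$Y^TY-X^TX=V\Sigma E\Sigma V^T. \tag{1}$$

## 3. Related Work

Equation (1) divides the problem in two. One must show that $\|E\|$ is probably small, and one must convert a bound on $\|E\|$ into bounds on the SVD of $Y$. We discuss the two tasks in turn.

### 3.1 Covering Arguments

For the first task, [6] uses a lemma of Baraniuk et al. [1] and Davenport [3]. Its proof covers the sphere by a net whose mesh is proportional to $\epsilon$. It is well known that a constant mesh suffices, which removes the factor $\log(1/\epsilon)$ [12, 13].

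The shortest version known to us follows Vershynin [12, Lemmas 5.2 and 5.4]. One chooses a maximal separated subset of the sphere, shows that it is a net, and bounds its size by packing disjoint balls. One then compares a quadratic form on the sphere with its values on the net, and takes a union bound. In the present setting, mesh $1/7$ works and gives at most $15^k$ points.

Lemma 1 below keeps one comparison of volumes and one estimate of a quadratic form. The separated set, its covering property, the packing argument, and the union bound are all eliminated.

### 3.2 Random Test Vectors

Estimating a matrix norm with a random vector goes back at least to Dixon [5]. The closest precedent for Lemma 1 is the smoothed analysis of Sankar, Spielman, and Teng [11, Theorem 3.3], from which we borrow the averaging device. They deduce a tail bound for $\|A^{-1}\|$ from one for $\|A^{-1}x\|$ by making $x$ random. They use an alignment event of constant probability and lose the square root of the dimension in the norm. We use an exponentially unlikely event, which the JL tail can afford, and lose only a factor $5/4$.

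Averaging also replaces nets in PAC-Bayesian arguments such as [9], which rely on entropy and moment generating functions. We have not seen the elementary argument of Lemma 1 used for subspace embeddings.

### 3.3 Relative Bounds

For the second task, [6] passes to an auxiliary positive definite matrix and applies results of Barlow and Demmel [2] and of Mathias and Veselić [8]. The conclusions are then translated back to $Y$. T. Park and Nakatsukasa [10] later treated trailing singular subspaces, using a QR factorization of $\Phi U$ and a lemma of Li [7] on Sylvester equations.

Our deterministic steps reduce these known ideas to what the theorem needs. For singular values we use the dimension count behind the Courant–Fischer theorem. For singular vectors we use equation (6) below. It is a single column of the Sylvester equation underlying the $\sin\Theta$ theorems of Davis and Kahan [4] and their relative versions [7, 10], and the estimate it yields is that of [8]. We claim no novelty for that estimate. For one vector the equation is diagonal and is solved by division, so no further factorization or perturbation theorem is required.

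## 4. Main Result

### 4.1 Estimation Bounds

**Theorem 1** (Gilbert, Park, and Wakin [6, Theorem 1], with fewer measurements). *Let $X$ be as in Section 2 and let $\epsilon,\delta\in(0,1)$. Suppose that $\Phi$ has the distributional JL property and that*
$$m>\frac{k\log5+\log(2/\delta)}{f(\epsilon/\sqrt2)}. \tag{2}$$
*Then, with probability greater than $1-\delta$, the sketch $Y=\Phi X$ has rank $k$ and the following hold for all $j=1,\dots,k$.*

1. *(Singular values)*
$$\sqrt{1-\epsilon}\le\frac{\sigma_j'}{\sigma_j}\le\sqrt{1+\epsilon}.$$

2. *(Right singular vectors)*
$$\|v_j-v_j'\|\le\min\left\{\sqrt2,\ \frac{\epsilon\sqrt{1+\epsilon}}{\sqrt{1-\epsilon}}\,\max_{i\ne j}\frac{\sqrt2\,\sigma_i\sigma_j}{g_{ij}}\right\}.$$

The proof occupies Section 4.2.

The conclusions are exactly those of [6]. The hypothesis there is
$$m\ge\frac{k\log(42/\epsilon)+\log(2/\delta)}{f(\epsilon/\sqrt2)},$$
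which implies (2) because $42/\epsilon>5$. Theorem 1 therefore contains the original result. It also gives the sketch size familiar from nets of constant mesh.

**Corollary 1.** *If $f(\epsilon)\ge c_0\epsilon^2$ for a constant $c_0>0$, then $m=O\big(\epsilon^{-2}(k+\log(1/\delta))\big)$ rows suffice in Theorem 1.*

### 4.2 Proof of Theorem 1

#### 4.2.1 Proof of Statement 1

All of the probability is contained in one lemma.

**Lemma 1.** $\ \Pr\big[\|E\|>\epsilon\big]\le 5^k\cdot 2e^{-mf(\epsilon/\sqrt2)}$.

*Proof.* Independently of $\Phi$, draw $z$ uniformly from the ball of radius $5$ about the origin in $\mathbb R^k$. Let $D$ be the event
$$|z^TEz|>\frac{\epsilon}{\sqrt2}\,\|z\|^2 .$$
We estimate $\Pr[D]$ in two ways, using Fubini's theorem.

First fix $z$. We have $\|Uz\|=\|z\|$ and $z^TEz=\|\Phi Uz\|^2-\|Uz\|^2$. Applying Definition 1 to $Uz$ and averaging over $z$ gives
$$\Pr[D]\le2e^{-mf(\epsilon/\sqrt2)}.$$

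Now fix $\Phi$ with $\|E\|>\epsilon$, and take a unit vector $w$ with $Ew=\pm\|E\|w$. The unit ball centered at $4w$ lies inside the ball of radius $5$, so it contains $z$ with probability $5^{-k}$. In that case $z=tw+h$ with $h\perp w$, $t\ge3$, and $\|h\|\le1$. Since $h^TEw=0$,
$$\frac{|z^TEz|}{\|z\|^2}\ \ge\ \frac{t^2-\|h\|^2}{t^2+\|h\|^2}\,\|E\|\ \ge\ \frac{9-1}{9+1}\,\|E\|\ >\ \frac{\epsilon}{\sqrt2},$$
so $D$ occurs. Averaging over $\Phi$ gives $\Pr[D]\ge5^{-k}\Pr[\|E\|>\epsilon]$. ∎

By Lemma 1 and (2), we have $\|E\|\le\epsilon$ with probability greater than $1-\delta$. We assume this inequality for the rest of the proof.

Since $\|\Sigma V^Tx\|=\|Xx\|$, equation (1) gives $\big|\|Yx\|^2-\|Xx\|^2\big|\le\epsilon\|Xx\|^2$. That is,
$$\sqrt{1-\epsilon}\,\|Xx\|\le\|Yx\|\le\sqrt{1+\epsilon}\,\|Xx\|\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$
Thus $X$ and $Y$ have the same kernel, and hence the same rank and row space.

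The $j$-dimensional space spanned by $v_1,\dots,v_j$ contains a unit vector $x$ orthogonal to $v_1',\dots,v_{j-1}'$. For this $x$,
$$\sigma_j'\ge\|Yx\|\ge\sqrt{1-\epsilon}\,\|Xx\|\ge\sqrt{1-\epsilon}\,\sigma_j. \tag{4}$$
Exchanging the roles of $X$ and $Y$ and using the other half of (3) gives $\sigma_j\ge\sigma_j'/\sqrt{1+\epsilon}$. Together with (4), this proves Statement 1.

#### 4.2.2 Proof of Statement 2

Fix $j$ and put $a=V^Tv_j'$. Since $v_j'$ lies in the row space of $X$, the vector $a$ has unit length. The sign convention gives $0\le a_j\le1$, so
$$\|v_j-v_j'\|^2=2(1-a_j)\le2(1-a_j^2)=2\sum_{i\ne j}a_i^2. \tag{5}$$
This proves the bound $\sqrt2$. For the other bound we may assume that $g_{ij}>0$ for all $i\ne j$.

Multiply (1) by $V^T$ on the left and by $v_j'$ on the right. Since $Y^TYv_j'=(\sigma_j')^2v_j'$, the $i$th coordinate of the result is
$$\big((\sigma_j')^2-\sigma_i^2\big)\,a_i=\sigma_i\,(E\Sigma a)_i. \tag{6}$$
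By Statement 1, $|(\sigma_j')^2-\sigma_i^2|\ge g_{ij}$. Solving (6) for $a_i$ and substituting in (5) gives
$$\|v_j-v_j'\|\le\|E\Sigma a\|\,\max_{i\ne j}\frac{\sqrt2\,\sigma_i}{g_{ij}}.$$
Finally, by (3) and Statement 1,
$$\|E\Sigma a\|\le\epsilon\|\Sigma a\|=\epsilon\|Xv_j'\|\le\frac{\epsilon\,\sigma_j'}{\sqrt{1-\epsilon}}\le\frac{\epsilon\sqrt{1+\epsilon}}{\sqrt{1-\epsilon}}\,\sigma_j .$$
This proves Statement 2 and completes the proof of Theorem 1. ∎

## 5. Application to Streaming Graphs

The application in [6] inherits the smaller measurement bound. Let $G$ be a simple graph on $n$ vertices with at least one edge, produced by a fixed stream of edge insertions and deletions. Give $X$ one row for each pair $p<q$, equal to $(e_p-e_q)^T$ if that edge is present and to zero otherwise. Then $X^TX$ is the Laplacian of $G$, and its rank $k$ is $n$ minus the number of connected components. Each update adds a column of $\Phi$ to one column of $Y$ and subtracts it from another, so the sketch can be maintained along the stream.

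**Corollary 2.** *Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero Laplacian eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_k$. Suppose that $\Phi$ has the distributional JL property and that (2) holds. Then, with probability greater than $1-\delta$, for all $j\le k$ we have $|(\sigma_j')^2-\lambda_j|\le\epsilon\lambda_j$, and $v_j'$ satisfies Statement 2 with $\sigma_i=\sqrt{\lambda_i}$.*

*Proof.* Apply Theorem 1 to $X$. ∎

## 6. Conclusion

The sketched SVD theorem follows from three short observations. A large eigenvalue of $E$ is detected by a random vector with probability at least $5^{-k}$. A dimension count turns the resulting norm comparison into bounds on all singular values. The eigenvector equation then bounds the unwanted coordinates of each computed singular vector. Together these recover every conclusion of [6, Theorem 1] directly from the distributional JL property.
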